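# Tight Regret Bounds for Robust Transfer in Multi-Task Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ players who are activated by an arbitrary schedule and pull $K$ arms whose mean rewards differ across players by at most $\epsilon$. Wang, Zhang and Chaudhuri (2022) gave a Thompson sampling (TS) algorithm for this problem. Its regret bounds differ from the known lower bounds in three ways: logarithmic factors, an additive $M^2K$, and the threshold that decides which arms benefit from transfer. We tighten all three with one TS-type algorithm that does not need the horizon. Its gap-independent bound has no logarithmic factors, and shows that the minimax regret over $T$ concurrent rounds is $\Theta(\sqrt{KMT}+\min\{\epsilon MT,M\sqrt{KT}\})$. The additive term falls to $M\log^*K$, and we prove that the iterated logarithm cannot be removed from the gap-independent bound. Finally, for each arm we determine, up to constants, the best coefficient of $\ln T$ that can hold for all schedules.

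## 1 Introduction

We study how several bandit learners with similar tasks should share data. In the $\epsilon$-multi-player multi-armed bandit ($\epsilon$-MPMAB) problem of Wang et al. (2021), the players face the same arms, and each arm's mean reward varies across players by at most a known $\epsilon$. Pooling rewards reduces variance but introduces bias. It can rule out a poor arm at a cost shared by all players, while fine distinctions must be learned separately.

Wang et al. (2021) proposed an upper confidence bound (UCB) algorithm, RobustAgg. Wang, Zhang and Chaudhuri (2022) allowed any subset of players to act in each round, and proved comparable guarantees for a TS-type algorithm, RobustAgg-TS. These guarantees are nearly optimal, but the gap-independent bounds lose logarithmic factors, and the additive terms are $MK$ and $M^2K$. They also credit transfer only for arms with a gap above $5\epsilon$ or $10\epsilon$, whereas the lower bound excludes it only below $\epsilon/4$. Both papers raise the last two issues as open directions.

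Our contributions are:

1. We design a horizon-free TS-type algorithm, BlockAgg-TS$(\epsilon)$, and prove a gap-independent bound without logarithmic factors. Its leading terms match a minimax lower bound for every $\epsilon$ and every schedule (Theorems 4.2 and 4.4).
2. We reduce the additive term to $M\log^*K$ in both the gap-dependent and the gap-independent bound (Theorems 4.1 and 4.2). In the latter, this order is necessary when $K=M$.
3. We replace the division of arms by a threshold with a complexity $H_i$, defined by partitioning the players. Up to constants, $H_i$ is the optimal schedule-independent coefficient of $\ln T$ for arm $i$ (Theorems 4.3 and 4.5). It can be smaller than the earlier coefficients by a factor of order $M$.
4. On the technical side, without a logarithmic confidence level no arm can be discarded for good, so a player does not know how many arms it has to compare. We resolve this by setting the exploration of each block of data according to the order in which blocks are started.

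## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $(z)_+=\max\{z,0\}$ and $\langle z\rangle_x=z\,\mathbf 1\{z\ge x\}$. The iterated logarithm $\log^*K$ is the number of applications of $\log_2$ needed to bring $K$ to at most $1$. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.1 Problem Formulation

There are $M$ players and $K\ge2$ arms. When player $p$ pulls arm $i$, it receives an independent reward in $[0,1]$ with mean $\mu_i^p$. We assume $|\mu_i^p-\mu_i^q|\le\epsilon$ for all $i,p,q$, where $\epsilon\in[0,1]$ is known.

**Protocol.** An oblivious adversary fixes a *schedule* $\mathcal P_1,\dots,\mathcal P_T\subseteq[M]$, where $T>\max\{K,M\}$. In round $t$, the set $\mathcal P_t$ is revealed and each of its players pulls one arm. The arms and rewards become public when the round ends. As in Wang et al. (2021), an algorithm specifies a joint distribution of the active players' arms given the past.

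Let $T_p$ be the number of rounds in which $p$ is active, and let $P=\sum_pT_p\le T^2$. The *concurrent* setting is $\mathcal P_t\equiv[M]$.

**Performance metric.** Let $\mu_*^p=\max_i\mu_i^p$, $\Delta_i^p=\mu_*^p-\mu_i^p$ and $\Delta_i^{\max}=\max_p\Delta_i^p$. Let $n_i^p(t)$ count the pulls of $i$ by $p$ in the first $t$ rounds, and put $n_i(t)=\sum_pn_i^p(t)$. The regret due to arm $i$ and the collective regret are
$$\mathrm{Reg}_i(T)=\sum_p\Delta_i^p\,\mathbb E[n_i^p(T)],\qquad \mathrm{Reg}(T)=\sum_i\mathrm{Reg}_i(T).$$

### 2.2 Existing Results

**Subpar arms.** Let $\mathcal I_\alpha=\{i:\Delta_i^{\max}>\alpha\}$ and
$$\Gamma_\alpha=\sum_{i\in\mathcal I_\alpha}\frac1{\Delta_i^{\max}}+\sum_{i\notin\mathcal I_\alpha}\ \sum_{p:\Delta_i^p>0}\frac1{\Delta_i^p}.$$
For $\alpha\ge5\epsilon$ and $i\in\mathcal I_\alpha$, the term $1/\Delta_i^{\max}$ has the same order as $\frac1M\sum_p1/\Delta_i^p$ (Fact A.1). We call the arms in $\mathcal I:=\mathcal I_{5\epsilon}$ *subpar*, and write $k=K-|\mathcal I|$ and $\Gamma=\Gamma_{5\epsilon}$. Note that $\Gamma\le\Gamma_{10\epsilon}$.

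**Regret guarantees.** Wang, Zhang and Chaudhuri (2022, Theorems 4.1 and 4.2) bound the regret of RobustAgg-TS by
$$O\big(\Gamma_{10\epsilon}\ln T+M^2K\big)\quad\text{and}\quad\tilde O\Big(\sqrt{|\mathcal I_{10\epsilon}|P}+\sqrt{M(|\mathcal I_{10\epsilon}^C|-1)P}+M^2K\Big).\tag{1}$$
They show that RobustAgg satisfies (1) with $5\epsilon$ in place of $10\epsilon$ and $MK$ in place of $M^2K$. Both algorithms use $T$.

**Lower bounds.** In the concurrent setting, Wang et al. (2021) prove a logarithmic lower bound in terms of $\mathcal I_{\epsilon/4}$, for instances of dissimilarity at most $\epsilon/2$. They also prove a gap-independent lower bound for one suitably chosen value of $\epsilon$.

## 3 Algorithm

Like RobustAgg-TS, our algorithm keeps pooled and individual Gaussian posteriors. It differs in how these are built, sampled and combined.

**Tracks and blocks.** List the pairs $(t,p)$ with $p\in\mathcal P_t$ lexicographically, and call them *steps* $s=1,\dots,P$. The *pooled track* consists of all steps. The *individual track* of $p$ consists of the steps of $p$. Set $n_0=1$ for the pooled track and $n_0=\epsilon^{-2}\in[1,\infty]$ for individual tracks.

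Within a track, number the pulls of arm $i$ in order. For $j\ge0$, pulls $2^j,\dots,2^{j+1}-1$ form the *block* $b=(i,j)$, of size $n_b=2^j$. A block is *opened* by its first pull and *closed* by its last. Its *rank* is $\rho_b$ if it is the $\rho_b$-th block of that size to be opened in the track.

The *current block* of an arm is its largest block of size at least $n_0$ that was closed in an earlier round, if there is one.

**Posterior samples.** A closed block $b$ with empirical mean $\hat\mu_b$ has posterior $\mathcal N(\hat\mu_b,4/n_b)$. It carries one sequence of samples $\hat\mu_b+2\xi_{b,\ell}/\sqrt{n_b}$, $\ell\ge1$, where the $\xi_{b,\ell}$ are independent standard Gaussians. At the $u$-th step of the track, its *score* is
$$S_b(u)=\max_{\ell\le J_b(u)}\Big(\hat\mu_b+\frac{2\xi_{b,\ell}}{\sqrt{n_b}}\Big),\qquad J_b(u)=\Big\lceil\frac{100\,u}{\rho_bn_b}\Big\rceil .$$
Thus samples are drawn gradually, and only their running maximum is stored.

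**Cap.** For $G\subseteq[M]$, let $n_i^G$ and $\hat\mu_i^G$ be the number and the average of the rewards that players in $G$ obtained from arm $i$ in earlier rounds. At a step $s$ of player $p$, let $\Lambda_s=M+2\ln(Ks)$ and
$$U_i=\min_{G:\,n_i^G>0}\Big\{\hat\mu_i^G+\sqrt{\Lambda_s/n_i^G}+\epsilon\,\mathbf 1\{G\ne\{p\}\}\Big\},\qquad\min\emptyset=+\infty .$$

**Algorithm 1: BlockAgg-TS$(\epsilon)$.** In each round, process the steps in order. At step $s$, belonging to player $p$:

1. For each arm $i$, let $v$ be one plus the number of earlier steps assigned to $i$, including those of this round. Let $b$ be its current pooled block. Using the first case that applies, set
$$X_i=\begin{cases}+\infty&\text{if }v\le\lceil M/K\rceil&\textit{(initial)},\\ -\infty&\text{if there is no current block}&\textit{(crowded)},\\ \hat\mu_b-\sqrt{\ln(v/n_b)/n_b}&\text{if }v\ge4n_b&\textit{(crowded)},\\ S_b(s)&\text{otherwise.}\end{cases}$$
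2. Let $Y_i$ be the score of the current block of $i$ in the track of $p$, or $+\infty$ if there is none.
3. Assign to $p$ the arm that maximizes
$$\theta_i=\min\Big\{U_i,\ \operatorname{median}\big(X_i-\tfrac54\epsilon,\ Y_i,\ X_i+\tfrac54\epsilon\big)\Big\},$$
breaking ties by index.

The assigned arms are then pulled. The pooled score locates an arm to within $O(\epsilon)$, and the individual score decides inside that window. The crowded cases discourage many players from following the same thin evidence in one round.

No reward from the present round is used, so with a shared random seed each player can compute all the assignments itself.

The cap can be computed by sorting. We have $\hat\mu_i^G+\sqrt{\Lambda_s/n_i^G}\le y$ if and only if $\sum_{q\in G}n_i^{\{q\}}(y-\lambda-\hat\mu_i^{\{q\}})\ge\Lambda_s/(4\lambda)$ for some $\lambda>0$. Hence, besides $\{p\}$, only prefixes of the players sorted by empirical mean need to be tried.

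## 4 Main Results

The three upper bounds below hold for Algorithm 1 simultaneously, on every $\epsilon$-MPMAB instance and every schedule. Optimal arms need not be unique.

**Theorem 4.1 (Gap-dependent bound).**
$$\mathrm{Reg}(T)\le C\Bigg(\sum_{i\in\mathcal I}\frac{\ln T}{\Delta_i^{\max}}+\sum_{i\notin\mathcal I}\ \sum_{p:\Delta_i^p>0}\frac{\ln T}{\Delta_i^p}+M\log^*K\Bigg).$$

**Theorem 4.2 (Gap-independent bound).**
$$\mathrm{Reg}(T)\le C\Bigg(\sqrt{KP}+\sum_{p\in[M]}\min\Big\{\epsilon T_p,\sqrt{(k-1)T_p}\Big\}+M\log^*K\Bigg).$$

For the third bound, define the *margin* and the *cost* of a nonempty group $G$ of players by
$$g_i(G)=\min_{p\in G}\mu_*^p-\max_{q\in G}\mu_i^q-\epsilon\,\mathbf 1\{|G|>1\},\qquad h_i(G)=\frac{\max_{p\in G}\Delta_i^p}{g_i(G)^2},$$
with $h_i(G)=\infty$ if $g_i(G)\le0$. Let
$$H_i=\min\Big\{\sum_{G\in\Pi}h_i(G):\ \Pi\text{ is a partition of }\{p:\Delta_i^p>0\}\Big\}.$$

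**Theorem 4.3 (Per-arm bound).** For every arm $i$, $\ \mathrm{Reg}_i(T)\le C\,H_i\,(\ln T+MK)$.

The following lower bounds apply even to algorithms that know $T$ and the schedule.

**Theorem 4.4 (Gap-independent lower bounds).**

(a) For every $\epsilon$, schedule and algorithm, some $\epsilon$-MPMAB instance has
$$\mathrm{Reg}(T)\ge c\Big(\min\{P,\sqrt{KP}\}+\sum_p\min\{\epsilon T_p,\sqrt{KT_p}\}\Big).$$
If $\epsilon<1/10$ and $2\le k\le K$, some instance with exactly $k$ non-subpar arms has $\mathrm{Reg}(T)\ge c\sum_p\min\{\epsilon T_p,\sqrt{kT_p}\}$.

(b) For $K=M\ge8$, there is a schedule with $P\le CM\log^*K$ on which every algorithm has regret at least $cM\log^*K$ on some $0$-MPMAB instance.

**Theorem 4.5 (Per-arm lower bound).** Let $\alpha\in(0,1)$. Suppose that on each $\epsilon$-MPMAB instance an algorithm has regret $O(T^{1-\alpha})$ uniformly over schedules. Then for every Bernoulli $\epsilon$-MPMAB instance with means in $[\frac14,\frac34]$ and every arm $i$,
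$$\liminf_{T\to\infty}\ \sup_{\text{schedules}}\frac{\mathrm{Reg}_i(T)}{\ln T}\ge c\,\alpha H_i .$$

**Optimality.** Theorems 4.2 and 4.4(a) determine the minimax regret whenever $\sqrt{KP}\ge cM\log^*K$. Since $T>M$, this covers the whole concurrent setting.

**Corollary 4.6.** In the concurrent setting, for all $\epsilon\in[0,1]$ and $T>\max\{K,M\}$, the minimax regret is
$$\Theta\Big(\sqrt{KMT}+\min\big\{\epsilon MT,\ M\sqrt{KT}\big\}\Big).$$

In Theorem 4.4(b), the first two terms of Theorem 4.2 total $O(M\sqrt{\log^*K})$. The third term therefore cannot be replaced by $o(M\log^*K)$.

Theorem 4.5 shows that Theorem 4.3 is asymptotically tight for each arm. The hardest schedule can depend on the arm, so we do not claim that one schedule forces $\sum_iH_i\ln T$.

**Comparison with earlier guarantees.** We have $\sqrt{KP}\le\sqrt{2|\mathcal I|P}+\sqrt{2(k-1)P}$ and $\sum_p\sqrt{T_p}\le\sqrt{MP}$. Theorems 4.1 and 4.2 thus imply (1) and its RobustAgg counterpart, with $O$ in place of $\tilde O$ and with additive term $M\log^*K$.

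Partitioning into singletons gives $H_i\le\sum_{p:\Delta_i^p>0}1/\Delta_i^p$. For subpar $i$, the single group $[M]$ gives $H_i\le7/\Delta_i^{\max}$. Hence $\sum_iH_i\le7\Gamma$. Two examples with $K=2$ show what $H_i$ adds.

* Let arm 1 have mean $\frac12$ for everyone. Let arm 2 have gap $\epsilon/2$ for one player and $3\epsilon/2$ for the others. Then $H_2\le8/\epsilon$, while $\Gamma\ge2M/(3\epsilon)$.
* Let arm 2 have gap $\epsilon+\gamma$ for everyone, where $\epsilon/\gamma$ is an integer dividing $M$. For identical players, $H_2=\Theta(\min\{M/\epsilon,\epsilon/\gamma^2\})$. Now split the players into $\epsilon/\gamma$ equal classes and translate their means by $0,\gamma,2\gamma,\dots$. No group with positive margin meets two classes, so $H_2=\Theta(\min\{M/\epsilon,\epsilon^2/\gamma^3\})$. The optimal coefficient is therefore not a function of $\epsilon$ and the gaps.

## 5 Proof Ingredients

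For a closed block $b$, let $\bar\mu_b$ be the average of the true means of its pulls. Consider a step of player $p$ at which arm $i$ is pulled. We use three kinds of error.

* The *excess* is $\mathrm{ex}=(X_i-\bar\mu_b)_+$, where $b$ is the current pooled block of $i$. It is $0$ if the pull is initial or there is no such block. Likewise, $\mathrm{ex}'=(Y_i-\mu_i^p)_+$ if $Y_i<\infty$, and $\mathrm{ex}'=0$ otherwise.
* The *shortfall* of arm $a$ at the $u$-th step of a track is $(\bar\mu_b-S_b(u))_+$ for its current block $b$, and $0$ if there is none. We write $\mathrm{sh}_a$ for the pooled track and $\mathrm{sh}'_a$ for the track of $p$.
* The *crowding loss* $\mathrm{cr}_a$ is $0$ unless $a$ is crowded. In that case it is $\min\{1,(\bar\mu_b-X_a)_+\}$ for the current pooled block $b$, and $1$ if there is none.

Let $\mathcal A_p$ be the set of optimal arms of $p$, and let $p^\circ$ maximize $\mu_*^p$. Appendix B defines an event $\mathcal E_s$, of probability at least $1-s^{-3}$, on which the caps are valid. The first lemma reduces regret to the three errors.

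**Lemma 5.1 (One step).** Suppose $p$ pulls $i$ at step $s$ and $\mathcal E_s$ holds.

(a) For $a\in\mathcal A_p$, $\ \min\{1,\mu_*^p-\theta_i\}\le\langle\mathrm{sh}_a\rangle_{\epsilon/4}+\mathrm{sh}'_a+\mathrm{cr}_a$.

(b) If the pull is not initial and $Y_i<\infty$, then for $a\in\mathcal A_p$,
$$\Delta_i^p\le\mathrm{ex}+\mathrm{ex}'+\langle\mathrm{sh}_a\rangle_{\epsilon/4}+\mathrm{sh}'_a+\mathrm{cr}_a.$$

(c) If the pull is not initial and $i\in\mathcal I$, then for $a\in\mathcal A_{p^\circ}$, $\ \Delta_i^{\max}\le10(\mathrm{ex}+\mathrm{sh}_a+\mathrm{cr}_a)$.

The next three lemmas hold in any track, and we state them without primes. Let $L$ be the length of the track and $N_i$ its final number of pulls of arm $i$.

**Lemma 5.2 (Excess).** For every arm $i$, every $x\in(0,1]$ and every $A\subseteq[K]$,
$$\mathbb E\sum_{\text{pulls of }i}\langle\mathrm{ex}\rangle_x\le\frac{C\ln T}x,\qquad\mathbb E\sum_{\text{pulls of arms in }A}\mathrm{ex}\le C\sqrt{|A|L}.$$

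**Lemma 5.3 (Shortfall).** For deterministic arms $a_1,\dots,a_L$ and $x\ge0$,
$$\mathbb E\sum_{u=1}^L\langle\mathrm{sh}_{a_u}(u)\rangle_x\le C\sum_i\mathbb E\Big[\min\big\{\sqrt{N_i},1/x\big\}\,\mathbf 1\{N_i\ge n_0\}\Big].$$

**Lemma 5.4 (Many optimal arms).** Fix a step of the track and a set $A$ of at least $25\ln T$ arms. With probability at least $1-T^{-2}$, at most $|A|/4$ of them have positive shortfall at that step.

**Lemma 5.5 (Crowding).** For every arm $a$ and player $p$, $\ \mathbb E\sum_{\text{steps of }p}\mathrm{cr}_a\le C\log^*K$.

**Technical highlight.** Ranks serve two purposes. Blocks of equal size have distinct ranks, so Lemma 5.2 scales with $|A|$ although the algorithm does not know $A$. A rank is also fixed before any reward of its block is seen, so Lemma 5.3 charges only arms that are actually pulled.

In an individual track, $N_i\ge\epsilon^{-2}$ implies $\sqrt{N_i}\le\epsilon N_i$. A subpar arm therefore adds to a player's shortfall at most a constant times the regret that this arm already causes, and that regret is controlled by the pooled track. This is why each player pays for $k$ arms rather than $K$.

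## 6 Related Work

The closest works are Wang et al. (2021) and Wang, Zhang and Chaudhuri (2022). From the latter we take the protocol and the use of two Gaussian posteriors of variance $4/n$. In the concurrent setting, the former states its additive term as $M\sum_{i\in\mathcal I}\min_p\Delta_i^p$. This is of order $MK$ for constant gaps, but can be below ours for small gaps.

Saber et al. (2020) study Bernoulli bandits with known pairwise dissimilarities and one user per round. They attain the exact asymptotic constant, given by a linear program, when every user keeps returning at a polynomial rate and some uniqueness conditions hold. On such schedules their constant can be smaller than $\sum_iH_i$. Theorems 4.3 and 4.5 concern arbitrary schedules, where an informative player may arrive too late to help. Our proof of Theorem 4.5 uses their alternative instances.

Transfer from a fixed biased data set is studied by Cheung and Lyu (2024), whose minimum of two confidence bounds is a precursor of our cap, and by Prevost et al. (2025, 2026). Rahul and Katewa (2024) treat consecutive similar tasks.

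Several of our tools come from single-task bandits. The exploration level follows MOSS (Audibert and Bubeck, 2009), and adapting it to the number of competing arms is due to Lattimore (2018). Jin et al. (2021) clip posterior samples. Agrawal and Jia (2017) and Hu et al. (2024) use the best of several samples. The waiting time for an optimistic sample is analyzed by Agrawal and Goyal (2017), and our self-bounding step is in the style of Zimmert and Seldin (2021).

The crowding penalty resembles virtual loss in parallel tree search (Chaslot et al., 2008). Agarwal et al. (2017) showed that sample-optimal best-arm identification takes $\Theta(\log^*K)$ rounds. Theorem 4.4(b) is a regret counterpart of their result.

## 7 Conclusion

One TS-type algorithm attains the minimax rate of the $\epsilon$-MPMAB problem up to an additive $M\log^*K$, together with the optimal schedule-independent logarithmic rate for each arm. The algorithm differs from RobustAgg-TS and, unlike it, uses shared randomness. We have not optimized constants or run experiments. It remains open whether the term $MKH_i$ in Theorem 4.3 can be reduced without losing Theorem 4.2.

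---

**Outline of the appendix.** Appendix A collects definitions and facts, and Appendix B proves the concentration bounds. Appendix C proves the upper bounds, and Appendix D the lower bounds.

## A Basic Definitions and Facts

Let $p_s,i_s,r_s$ be the player, arm and reward of step $s$. Let $\mathcal F_s$ be generated by the first $s$ rewards and by the sequences $\xi_b$ of all blocks closed by step $s$. Then $i_s$ is $\mathcal F_{s-1}$-measurable.

If block $b$ is opened at step $s_b$, then $s_b-1$ is a stopping time. On the event that $b$ is opened, $\mathbb E_b$ and $\mathbb P_b$ denote conditioning on $\mathcal F_{s_b-1}$. This conditioning determines $\rho_b$, and hence every $J_b(u)$. Define
$$Z_b=\frac1{\sqrt{n_b}}\sum_{s\in b}\big(r_s-\mu_{i_s}^{p_s}\big),\qquad V_b(J)=|Z_b|+2\max_{\ell\le J}|\xi_{b,\ell}|,\qquad\nu_b=\min\{\ell:Z_b+2\xi_{b,\ell}\ge0\}.$$
If $b$ is never closed, the sum runs over the pulls that are made. The algorithm does not read $\xi_b$ before $b$ is closed, so under $\mathbb P_b$ this sequence is i.i.d. standard Gaussian and independent of $Z_b$.

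For a closed block, $\hat\mu_b=\bar\mu_b+Z_b/\sqrt{n_b}$. Therefore
$$|S_b(u)-\bar\mu_b|\le\frac{V_b(J_b(u))}{\sqrt{n_b}},\qquad(\bar\mu_b-S_b(u))_+\le\frac{V_b(1)}{\sqrt{n_b}}\,\mathbf 1\{\nu_b>J_b(u)\}.\tag{2}$$

**Fact A.1.** For all $p,q,i$ we have $|\mu_*^p-\mu_*^q|\le\epsilon$, and hence $|\Delta_i^p-\Delta_i^q|\le2\epsilon$. Consequently:

1. If $i\in\mathcal I$, then $\Delta_i^p\ge\frac35\Delta_i^{\max}>3\epsilon$ for all $p$.
2. If $k=1$ or $\epsilon=0$, every non-subpar arm is optimal for every player.
3. If $p\in G$, then $\Delta_i^p\le g_i(G)+3\epsilon$.

**Fact A.2.** The following hold in every track, directly from the definitions.

1. If an arm's current block has size $n$, the arm was pulled between $2n-1$ and $4n-2$ times in earlier rounds.
2. Let $K_j(u)$ be the number of arms pulled at least $2^j$ times in the first $u$ steps. A block of size $2^j$ opened by then has rank at most $K_j(u)$. Also $2^jK_j(u)\le u$ and $\sum_j2^jK_j(u)\le2u$.
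3. For $\epsilon>0$, a player pulls arm $i$ at most $4/\epsilon^2$ times while $Y_i=\infty$.

## B Concentration Bounds

**Lemma B.1.** Let $z\ge0$, and let $J\ge1$ be an $\mathcal F_{s_b-1}$-measurable integer. Then
$$\mathbb E_b\big[e^{Z_b^2}\langle V_b(J)\rangle_z\big]\le C\sqrt{\ln(2J)}\,\min\{1,4Je^{-z^2/32}\}^{1/6},\tag{3}$$
$$\mathbb E_b\big[\nu_b^2\,\langle V_b(1)\rangle_z\big]\le Ce^{-z^2/128}.\tag{4}$$

*Proof.* Whether step $s$ belongs to $b$ is $\mathcal F_{s-1}$-measurable, and at most $n_b$ steps do. Applying Hoeffding's lemma at each of them gives $\mathbb E_be^{\lambda Z_b}\le e^{\lambda^2/8}$ for all real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,2\beta)$ yields
$$\mathbb E_be^{\beta Z_b^2}\le(1-\beta/2)^{-1/2}\qquad(0\le\beta<2).$$
Chernoff and union bounds give
$$\mathbb P_b(V_b(J)\ge z)\le2e^{-z^2/2}+2Je^{-z^2/32}\le4Je^{-z^2/32},$$
so $\|V_b(J)\|_6\le C\sqrt{\ln(2J)}$. Hölder's inequality with exponents $(\frac32,6,6)$ proves (3).

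For a standard Gaussian $\xi$ and any real $y$,
$$\mathbb P(\xi\ge y)=\int_0^\infty\frac{e^{-(y+w)^2/2}}{\sqrt{2\pi}}\,dw\ge e^{-y^2}\int_0^\infty\frac{e^{-w^2}}{\sqrt{2\pi}}\,dw\ge\tfrac13e^{-y^2}.$$
Given $Z_b$, the variable $\nu_b$ is thus geometric with success probability at least $\frac13e^{-Z_b^2/4}$. Hence
$$\mathbb E_b[\nu_b\mid Z_b]\le3e^{Z_b^2/4},\qquad\mathbb E_b\nu_b^4\le C\,\mathbb E_be^{Z_b^2}\le C.\tag{5}$$
Hölder's inequality with exponents $(2,4,4)$ proves (4). ∎

**Clean event.** Let $\mathcal E_s$ be the event that at step $s$, for all $i$ and $G$ with $n_i^G>0$, the estimate $\hat\mu_i^G$ is within $\sqrt{\Lambda_s/n_i^G}$ of the average true mean of the pulls it uses.

**Lemma B.2.** $\mathbb P(\mathcal E_s^c)\le s^{-3}$. On $\mathcal E_s$, we have $U_i\ge\mu_i^{p_s}$ for all $i$.

*Proof.* For fixed $i$, $G$ and $n<s$, apply the Azuma–Hoeffding inequality to the first $n$ pulls of $i$ by players in $G$. A union bound gives $\mathbb P(\mathcal E_s^c)\le K2^Ms\cdot2e^{-2\Lambda_s}\le s^{-3}$. The average true mean is at least $\mu_i^{p_s}-\epsilon$, and equals $\mu_i^{p_s}$ when $G=\{p_s\}$. ∎

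## C Proofs of Theorems 4.1, 4.2 and 4.3

### C.1 The lemmas of Section 5

**Proof of Lemma 5.1.** All three claims are trivial if $\mathrm{cr}_a=1$. Otherwise,
$$X_a\ge\min_q\mu_a^q-\mathrm{sh}_a-\mathrm{cr}_a,\qquad Y_a\ge\mu_a^p-\mathrm{sh}'_a,\qquad U_a\ge\mu_a^p.$$
If the pull is not initial, we also have $X_i\le\max_q\mu_i^q+\mathrm{ex}$.

(a) We have $\theta_i\ge\theta_a\ge\min\{U_a,Y_a,X_a+\frac54\epsilon\}$, and
$$X_a+\tfrac54\epsilon\ge\mu_*^p+\tfrac\epsilon4-\mathrm{sh}_a-\mathrm{cr}_a\ge\mu_*^p-\langle\mathrm{sh}_a\rangle_{\epsilon/4}-\mathrm{cr}_a.$$

(b) Combine (a) with $\theta_i\le\max\{Y_i,X_i-\frac54\epsilon\}\le\mu_i^p+\mathrm{ex}+\mathrm{ex}'$.

(c) We have
$$\mu_*^{p^\circ}-\tfrac94\epsilon-\mathrm{sh}_a-\mathrm{cr}_a\le\min\{U_a,X_a-\tfrac54\epsilon\}\le\theta_i\le X_i+\tfrac54\epsilon\le\min_q\mu_i^q+\tfrac94\epsilon+\mathrm{ex}.$$
So $\Delta_i^{\max}\le\frac92\epsilon+\mathrm{ex}+\mathrm{sh}_a+\mathrm{cr}_a$. Since $i$ is subpar, $\frac92\epsilon\le\frac9{10}\Delta_i^{\max}$. ∎

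**Proof of Lemma 5.2.** Consider the pulls of an arm made while its current block is $b$, of size $n$. At most $2n$ of them have pull number $v<4n$. In an individual track there are no others, because a player pulls once per round.

In the pooled track, a non-initial pull with $v\ge4n$ has excess $(Z_b-\sqrt{\ln(v/n)})_+/\sqrt n$, which vanishes unless $v<ne^{Z_b^2}$. So at most $3ne^{Z_b^2}$ of these pulls have positive excess. By (2), each excess is at most $V_b(J_b(L))/\sqrt n$. The block therefore contributes to $\sum\langle\mathrm{ex}\rangle_x$ at most
$$3\sqrt n\,e^{Z_b^2}\,\big\langle V_b(J_b(L))\big\rangle_{x\sqrt n}.\tag{6}$$

For the first claim, apply (3) with $J_b(L)\le101T^2$, and let $C_1$ be a large absolute constant. A size $n\le C_1\ln T/x^2$ contributes at most $C\sqrt{n\ln T}$. These terms grow geometrically and sum to at most $C\ln T/x$. For larger sizes, the last factor in (3) is at most $1/T$. Since $n\le T^2$, they contribute at most $C\sqrt{\ln T}$ in total.

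For the second claim, take $x=0$. Since $\rho_bn\le L$, the $\mathbb E_b$-expectation of (6) is at most $C\sqrt n\,(L/(\rho_bn))^{1/4}$. At most $\min\{|A|,L/n\}$ blocks of size $n$ are opened for arms in $A$, and their ranks are distinct. Using $\sum_{\rho\le m}\rho^{-1/4}\le\frac43m^{3/4}$, the total is at most
$$C\sum_{n=1,2,4,\dots}(Ln)^{1/4}\min\{|A|,L/n\}^{3/4}\le C\sqrt{|A|L}.$$
The last step holds because the terms decay geometrically on both sides of $n=L/|A|$. ∎

**Proof of Lemma 5.3.** By (2) and $\mathbf 1\{\nu_b>J\}\le\nu_b^2/J^2$,
$$\langle\mathrm{sh}_{a_u}(u)\rangle_x\le\sum_b\frac{\nu_b^2\,\langle V_b(1)\rangle_{x\sqrt{n_b}}}{\sqrt{n_b}\,J_b(u)^2},$$
where $b$ ranges over the blocks $(a_u,j)$ with $2^j\ge n_0$ that are ever opened.

Take $\mathbb E_b$ of each term using (4), and then bound $1/J_b(u)$ by $\min\{1,2^jK_j(L)/u\}$. Since $\sum_{u\ge1}\min\{1,w/u\}^2\le2w$, we obtain
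$$\mathbb E\sum_u\langle\mathrm{sh}_{a_u}(u)\rangle_x\le C\sum_{j:2^j\ge n_0}2^{j/2}e^{-2^jx^2/128}\,\mathbb EK_j(L)=C\sum_i\mathbb E\sum_{j:\,n_0\le2^j\le N_i}2^{j/2}e^{-2^jx^2/128}.$$
The inner sum is empty if $N_i<n_0$, and is always at most $C\min\{\sqrt{N_i},1/x\}$. ∎

**Proof of Lemma 5.4.** Let the step be the $u$-th of the track, and write $J_b=J_b(u)$. We attach a process $W_b$ to each block. When $l<n_b$ of its rewards have been drawn and the corresponding partial sum of $Z_b$ is $z$, let
$$W_b=3\,\mathbb E_{\lambda\sim\mathcal N(0,1/2)}\exp\Big(\lambda z+\frac{\lambda^2}8\Big(1-\frac l{n_b}\Big)\Big).$$
Once $b$ is closed, let $W_b=\nu_b$.

The initial value is $3\sqrt{8/7}<4$, and at $l=n_b$ the formula would give $3e^{Z_b^2/4}$. By Hoeffding's lemma and (5), a pull in $b$ does not increase $W_b$ in conditional expectation.

Let $\Psi$ be the product of $(1+W_b/J_b)/(1+4/J_b)$ over the blocks of arms in $A$ opened so far in this track. Each step creates or changes at most one factor, and $J_b$ is known before the first reward of $b$. So $\Psi$ is a nonnegative supermartingale that starts at $1$.

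Evaluate $\Psi$ just before the $u$-th step. By Fact A.2(2), the blocks of one arm satisfy $\sum_b1/J_b\le\sum_b\rho_bn_b/(100u)\le0.02$. The denominators therefore multiply to at most $e^{0.08|A|}$. By (2), each arm with positive shortfall supplies a numerator of at least $2$, and all numerators are at least $1$.

Markov's inequality now bounds the failure probability by $2^{-|A|/4}e^{0.08|A|}\le e^{-0.09|A|}\le T^{-2}$. ∎

**Proof of Lemma 5.5.** The steps of $p$ at which $a$ is crowded lie in distinct rounds. The first contributes at most $1$. By the end of that round, $a$ has been pulled at least $\lceil M/K\rceil$ times, so from then on it has a current block of size at least $M/(4K)$.

At the $l$-th subsequent crowded step, let $n_l$ be the size of the current block and $v_l$ the value of $v$. By Fact A.2(1),
$$4n_l\le v_l<4n_{l+1},\qquad v_l\le4n_l+M\le8Kn_l .$$
In particular, the $n_l$ are increasing powers of two. The loss at this step is at most
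$$\frac{|Z_b|}{\sqrt{n_l}}+\min\Big\{1,\sqrt{\frac{\ln(v_l/n_l)}{n_l}}\Big\}.$$
The first terms come from distinct blocks of $a$, so their expected sum is at most $C\sum_j2^{-j/2}\le C$. The second terms with $\ln(v_l/n_l)\le\sqrt{n_l}$ sum to at most $\sum_ln_l^{-1/4}\le C$.

It remains to count the indices with $\ln(v_l/n_l)>\sqrt{n_l}$. Put $w_l=\sqrt{n_l}/2$. Such an index has $w_l<\ln(8K)$ and, if it is not the last, $w_{l+1}>\frac12w_le^{w_l}$. All but at most four indices have $w_l\ge2$, and then $w_{l+1}>e^{w_l}$. There are therefore at most $C\log^*K$ such indices, and each contributes at most $1$. ∎

### C.2 Proof of Theorem 4.1

We may assume that some gap is positive. Fix $a(p)\in\mathcal A_p$ for each $p$.

Call step $s$ *regular* if $\mathcal E_s$ holds and the pull is not initial. Each arm has at most $M/K+1$ initial pulls. Moreover, $\sum_i\Delta_i^{\max}\le\Gamma$ and $\min\{P,K\}\le\sqrt{KP}$. With Lemma B.2, the expected regret of the irregular steps is at most
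$$2+M+\min\{\Gamma,\sqrt{KP}\}.\tag{7}$$

Let $R_{\mathcal I}=\sum_{i\in\mathcal I}\mathrm{Reg}_i(T)$. Fact A.1(1) gives
$$\sum_p\sum_{i\in\mathcal I}\mathbb E\Big[\sqrt{n_i^p(T)}\,\mathbf 1\{n_i^p(T)\ge\epsilon^{-2}\}\Big]\le\epsilon\sum_{i\in\mathcal I}\mathbb E\,n_i(T)\le R_{\mathcal I}.\tag{8}$$

Put $B=\Gamma\ln T+M\log^*K$. Let $\delta$ be the smallest positive value of $\Delta_i^{\max}$, and let $x_0=\max\{\delta,5\epsilon\}/30$. We use the following observation: if $\Delta\le z_1+\dots+z_m$ with all $z_l\ge0$, then $\Delta\le m\sum_l\langle z_l\rangle_{\Delta/m}$.

**Choice of comparators.** Call $p$ *rich* if $|\mathcal A_p|\ge25\ln T$. Whenever Lemma 5.1 requires an arm of $\mathcal A_p$ and $p$ is not rich, we use $a(p)$.

If $p$ is rich, apply Lemma 5.4 to both tracks of the step. With probability at least $1-2T^{-2}$, at least half of $\mathcal A_p$ has no shortfall in either track. We use the arm of this half with the least crowding loss, which is at most $\frac2{|\mathcal A_p|}\sum_{a\in\mathcal A_p}\mathrm{cr}_a$. The exceptional steps cost at most $CP/T^2\le C$ in total.

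In both cases, Lemma 5.5 bounds the total expected crowding loss of the comparators by $CM\log^*K$. Shortfalls arise only for the comparators $a(p)$ of players who are not rich.

If such a player exists, fewer than $25\ln T$ arms have $\Delta_i^{\max}=0$. We have $1/x_0\le30\Gamma$. For non-subpar $i$ with $\Delta_i^{\max}>0$, we also have $1/x_0\le30/\Delta_i^{\max}$. Applying Cauchy–Schwarz to the subpar arms then gives
$$D:=\sum_i\mathbb E\min\Big\{\sqrt{n_i(T)},\frac1{x_0}\Big\}\le C\Gamma\ln T+\sqrt{2\Gamma R_{\mathcal I}}.\tag{9}$$

**Subpar arms.** A subpar arm has $\Delta_i^{\max}\ge30x_0$. By Lemma 5.1(c), a regular pull of it costs at most
$$30\big(\langle\mathrm{ex}\rangle_{\Delta_i^{\max}/30}+\langle\mathrm{sh}_a\rangle_{x_0}+\mathrm{cr}_a\big).$$
The excess terms total at most $C\Gamma\ln T$ by Lemma 5.2. The shortfall terms vanish if $p^\circ$ is rich, and otherwise total at most $CD$ by Lemma 5.3.

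With (7) and (9), we get $R_{\mathcal I}\le C(B+\sqrt{\Gamma R_{\mathcal I}})$. Hence $R_{\mathcal I}\le CB$. It follows that $D\le CB$ whenever some player is not rich.

**Non-subpar arms.** Let $\Gamma^p=\sum_{i\notin\mathcal I:\Delta_i^p>0}1/\Delta_i^p$. Only players with $\Gamma^p>0$ incur regret on these arms. If there is such a player, then $\delta\le5\epsilon$, and so $x_0\le\epsilon/4$.

Fix $i\notin\mathcal I$ with $\Delta=\Delta_i^p>0$. Pulls with $Y_i=\infty$ cost at most $4\Delta/\epsilon^2\le100/\Delta$ in total. By Lemma 5.1(b) and $\Delta\ge1/\Gamma^p$, every other regular pull costs at most
$$5\big(\langle\mathrm{ex}\rangle_{\Delta/5}+\langle\mathrm{ex}'\rangle_{\Delta/5}+\langle\mathrm{sh}_a\rangle_{x_0}+\langle\mathrm{sh}'_a\rangle_{1/(5\Gamma^p)}+\mathrm{cr}_a\big).$$

By Lemma 5.2, the excess terms total at most $C\ln T/\Delta_i^p$ for each pair $(i,p)$. The pooled shortfalls vanish if all players are rich. Otherwise they total at most $CD\le CB$, by one application of Lemma 5.3 with $a_s=a(p_s)$.

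For a player $p$ who is not rich, Lemma 5.3 bounds the individual shortfalls by
$$C\Big(\Gamma^p\ln T+\sum_{i\notin\mathcal I:\Delta_i^p>0}\sqrt{\mathbb E\,n_i^p(T)}+\sum_{i\in\mathcal I}\mathbb E\Big[\sqrt{n_i^p(T)}\,\mathbf 1\{n_i^p(T)\ge\epsilon^{-2}\}\Big]\Big),$$
where the first term accounts for the arms in $\mathcal A_p$. By Cauchy–Schwarz and (8), the sum over $p$ is at most $C(\Gamma\ln T+\sqrt{\Gamma\,\mathrm{Reg}(T)}+R_{\mathcal I})$.

Altogether, $\mathrm{Reg}(T)\le C(B+\sqrt{\Gamma\,\mathrm{Reg}(T)})$, which gives $\mathrm{Reg}(T)\le CB$. ∎

### C.3 Proof of Theorem 4.2

Now put $B=\sqrt{KP}+M\log^*K$, and use the fixed comparators $a(p)$ for all players. Take either $a_s=a(p^\circ)$ or $a_s=a(p_s)$. Since $\sum_i\sqrt{n_i(T)}\le\sqrt{KP}$, Lemmas 5.2, 5.3 (with $x=0$) and 5.5 give
$$\mathbb E\sum_{s=1}^P\big(\mathrm{ex}+\mathrm{sh}_{a_s}+\mathrm{cr}_{a_s}\big)\le CB.\tag{10}$$

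**Subpar arms.** Lemma 5.1(c), (7) and (10) give $R_{\mathcal I}\le CB$.

**Non-subpar arms.** By Fact A.1(2), we may assume $k\ge2$ and $\epsilon>0$. Let $R^p$ be the expected regret of $p$ on non-subpar arms at regular steps. Clearly $R^p\le5\epsilon T_p$.

Pulls with $Y_i=\infty$ contribute at most $5\epsilon\min\{T_p,4k/\epsilon^2\}\le10\sqrt{kT_p}$. To the other pulls we apply Lemma 5.1(b). By Lemma 5.2 with $A=[K]\setminus\mathcal I$, their terms $\mathrm{ex}'$ total at most $C\sqrt{kT_p}$. By Lemma 5.3, their terms $\mathrm{sh}'_{a(p)}$ total at most $C\sqrt{kT_p}$ plus $C$ times the $p$-th summand on the left of (8).

Hence $R^p\le C\sqrt{kT_p}+Q^p$ for some $Q^p\ge0$ with $\sum_pQ^p\le CB$, by (8) and (10). Combining the two bounds on $R^p$ gives
$$\sum_pR^p\le C\sum_p\min\{\epsilon T_p,\sqrt{kT_p}\}+CB.$$
The theorem follows from (7) and $k\le2(k-1)$. ∎

### C.4 Proof of Theorem 4.3

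Fix a group $G$ with $g=g_i(G)\in(0,1]$. It suffices to show that its players pull $i$ at most $C(\ln T+MK)/g^2$ times in expectation. Multiplying by $\max_{p\in G}\Delta_i^p$ and summing over an optimal partition then proves the theorem.

Let $\Lambda=M+6\ln T$, so that $\Lambda\ge\Lambda_s$ for all $s\le P$. At most $16\Lambda/g^2+M$ of these pulls occur while $n_i^G<16\Lambda/g^2$. In expectation, at most $2$ occur when $\mathcal E_s$ fails. At any other pull of $i$ by some $p\in G$,
$$\theta_i\le U_i\le\max_{q\in G}\mu_i^q+2\sqrt{\Lambda/n_i^G}+\epsilon\,\mathbf 1\{|G|>1\}\le\mu_*^p-g/2 .$$
By Lemma 5.1(a), one of $\mathrm{sh}_{a(p)}$, $\mathrm{sh}'_{a(p)}$ and $\mathrm{cr}_{a(p)}$ is then at least $g/6$.

Apply Lemma 5.3 with $x=g/6$ in all $M+1$ tracks, together with Lemma 5.5. The expected number of such steps is at most
$$\frac6g\Big((M+1)\frac{CK}g+CM\log^*K\Big)\le\frac{CMK}{g^2}.\qquad∎$$

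## D Proofs of the Lower Bounds

Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions.

### D.1 Proof of Theorem 4.4

**(a)** We recall the argument of Auer et al. (2002). One of $K$ Bernoulli arms, chosen uniformly, has mean $\frac12+\delta$, and the others have mean $\frac12$. A learner makes $n$ pulls, and $\delta\le\frac14\min\{1,\sqrt{K/n}\}$.

Compare with the instance in which all means are $\frac12$. Since $\mathrm{kl}(\frac12,\frac12+\delta)\le3\delta^2$, the inequalities of Pinsker and Jensen bound the expected number of pulls of the best arm by
$$n/K+n\delta\sqrt{3n/(2K)}\le\tfrac56n.$$
The average regret is thus at least $\delta n/6$.

Giving all players the same such instance, with $n=P$, yields regret at least $\frac1{24}\min\{P,\sqrt{KP}\}$.

Next, choose the best arms of the players independently, with $\delta_p=\min\{\epsilon,\frac14,\frac14\sqrt{K/T_p}\}$. All means lie in $[\frac12,\frac12+\epsilon]$, so the instance is admissible. The other players' instances are independent of the best arm of $p$, so a single-task learner for $p$ can simulate them. The bound above therefore applies to each player, and the average regret is at least $\frac1{24}\sum_p\min\{\epsilon T_p,\sqrt{KT_p}\}$.

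The larger of the two bounds is at least half their sum. For the last claim, use the second construction on $k$ arms and give the remaining arms reward $0$. These arms are uninformative, and they are subpar because $5\epsilon<\frac12$.

**(b)** Let $m_0=0$ and $m_{t+1}=2^{3m_t+2}$. Let $R=\max\{t:m_t\le M/2\}$, so that $R\ge1$ and $R=\Theta(\log^*K)$. Activate all players for $R$ rounds, and then one player for $M$ rounds. Thus $P=M(R+1)$.

Under $\mathbb P_0$, all rewards are Bernoulli$(\frac12)$. Under $\mathbb P_i$, arm $i$ instead always pays $1$. For $t<R$, consider the event
$$F_{i,t}=\{n_i(t)\le m_t,\ n_i(t+1)>m_{t+1}\}.$$
It is determined by the algorithm's randomness and the rewards of the first $t$ rounds. On these, the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ is at most $2^{n_i(t)}$. Since $\sum_in_i(t+1)=(t+1)K$ and $m_t\ge t$,
$$\frac1K\sum_i\mathbb P_i(F_{i,t})\le\frac{2^{m_t}}K\sum_i\mathbb P_0\big(n_i(t+1)>m_{t+1}\big)\le\frac{2^{m_t}(t+1)}{m_{t+1}}\le2^{-t-2}.$$
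Summing over $t$, some $i$ satisfies $\mathbb P_i(n_i(R)\le M/2)\ge\frac12$. On this instance, the regret is at least $\frac14(MR-M/2)\ge MR/8$. ∎

### D.2 Proof of Theorem 4.5

Write $\Delta_p=\Delta_i^p$. Let $S$ be one of
$$S_1=\{p:0<\Delta_p\le\epsilon\},\qquad S_2=\{p:\Delta_p>\epsilon\},$$
and assume it is nonempty. Order $S$ by nonincreasing $\mu_i^p$, and denote this order by $\prec$. Activate the players of $S$ one at a time in this order, each for at least $\lfloor T/M\rfloor$ consecutive rounds.

Let $\ell_S=\liminf_T\mathrm{Reg}_i(T)/\ln T$ for these schedules. We may assume it is finite. We will partition $S$ at cost at most $C\ell_S/\alpha$. Joining the partitions of $S_1$ and $S_2$ then proves the theorem.

**Information constraints.** Pass to a subsequence that attains $\ell_S$ and along which $12\,\mathbb E[n_i^q(T)]/(\alpha\ln T)\to x_q$ for all $q\in S$. Then $\sum_{q\in S}x_q\Delta_q=12\ell_S/\alpha$.

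Fix $p\in S$ and a small $\eta>0$. Change only arm $i$, setting
$$\tilde\mu_i^p=\mu_*^p+\eta,\qquad\tilde\mu_i^q=\max\{\mu_i^q,\ \mu_*^p+\eta-\epsilon\}\quad(q\ne p).$$
Taking a maximum with a constant does not increase differences, and each $\tilde\mu_i^q$ is within $\epsilon$ of $\tilde\mu_i^p$. So $\tilde\mu$ is an $\epsilon$-MPMAB instance, and in it $i$ is the unique optimal arm of $p$.

Let $F$ be the event that $p$ pulls $i$ in at least half of its rounds. The regret assumption gives $\mathbb P_\mu(F)+\mathbb P_{\tilde\mu}(F^c)=O(T^{-\alpha})$.

We apply the Bretagnolle–Huber inequality $\mathbb P(F)+\mathbb Q(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ and the chain rule (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1) to the history up to the last round of $p$. This gives
$$\sum_{q\preceq p}\mathbb E_\mu[n_i^q(T)]\,\mathrm{kl}(\mu_i^q,\tilde\mu_i^q)\ge\alpha\ln T-O(1).$$
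For small $\eta$, each term satisfies $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))\le6(y-y')^2$. Letting $T\to\infty$ and then $\eta\to0$, we obtain
$$x_p\Delta_p^2+\sum_{q\prec p}x_q\,(\mu_*^p-\epsilon-\mu_i^q)_+^2\ge2.\tag{11}$$

**Singletons.** Make every $p$ with $x_p\Delta_p^2\ge1$ a singleton. Its cost is $1/\Delta_p\le x_p\Delta_p$. If $S=S_1$, the sum in (11) vanishes, because $\mu_i^q\ge\mu_i^p\ge\mu_*^p-\epsilon$. Every player is then a singleton, and we are done.

**Groups.** Let $S=S_2$. To each remaining player $p$, attach the interval $I_p=[\mu_i^p,\mu_*^p-\epsilon)$, of length $\gamma_p=\Delta_p-\epsilon>0$.

For such a player the sum in (11) is at least $1$, and only those $q$ with $\mu_i^q\in I_p$ contribute to it. For them, $d=\mu_*^p-\epsilon-\mu_i^q$ satisfies $d\le\gamma_p$ and, by Fact A.1, $d\le\Delta_q$. Since also $\epsilon\le\Delta_q$, we have $d^2(\epsilon+\gamma_p)\le2\gamma_p^2\Delta_q$. Therefore
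$$\sum_{q\in S:\ \mu_i^q\in I_p}x_q\Delta_q\ge\frac{\epsilon+\gamma_p}{2\gamma_p^2}.\tag{12}$$

Select a remaining player $p$ with the shortest interval, say $I_p=[y,y+\gamma)$. Remove all remaining players whose intervals meet $I_p$, including $p$. The closure of each such interval contains $y$ or $y+\gamma$, and extends at least $\gamma/2$ to one side of that point. It therefore contains one of the four intervals of length $\gamma/2$ that tile $[y-\gamma/2,\,y+3\gamma/2]$.

This splits the removed players into at most four groups, each with margin $g\ge\gamma/2$. By Fact A.1(3), each group costs at most $(g+3\epsilon)/g^2\le12(\epsilon+\gamma)/\gamma^2$. Together they cost at most $96$ times the left side of (12).

Repeat until no player remains. The selected intervals are pairwise disjoint, so all groups and singletons together cost at most
$$97\sum_{q\in S}x_q\Delta_q\le C\ell_S/\alpha.\qquad∎$$
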